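\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{proposition}[defn]{Proposition}
\newtheorem{theorem}[defn]{Theorem}
\newtheorem{corollary}[defn]{Corollary}

\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\lP}{\underline P}
\newcommand{\lQ}{\underline Q}
\newcommand{\lE}{\underline E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\LTV}{LTV}
\DeclareMathOperator{\HTV}{HTV}
\DeclareMathOperator{\IIPM}{IIPM}
\DeclareMathOperator{\MMI}{MMI}
\DeclareMathOperator{\osc}{osc}

\title{The Stability of Natural Extension under\\
Integral Imprecise Probability Metrics}
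\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integral imprecise probability metrics (IIPMs) compare lower probabilities
through their Choquet integrals. Cautious decisions, however, are usually
computed from the natural extension, the worst-case expectation over the core
of the model. A lower probability determines its core, so one may ask how
small an IIPM must be before two models are guaranteed to value all decisions
similarly. We show that on $K$ outcomes the threshold is essentially
$K^{-K/2}$. If two lower probabilities are within $K^{-\alpha K}$ in lower
total variation (LTV), which dominates every IIPM, then the largest possible
disagreement of their natural extensions on a $[0,1]$-valued payoff tends to
$1/\ee$ when $0<\alpha<1/2$ and to $0$ when $\alpha\ge1/2$. This follows from
nearly matching bounds on the whole modulus of continuity. Consequently, LTV
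violates the data-processing inequality by a superexponential factor, and
natural extension is discontinuous in LTV on a countable space. The proof
builds a fault-tolerant linear circuit that amplifies a perturbation while
hiding it from every event. We also find the exact threshold for computing
LTV between two ensembles: $1-\LTV$ can be approximated within the factor
$\ee/(\ee-1)$ in polynomial time, and every smaller constant factor is
NP-hard.
\end{abstract}

\section{Introduction}

A distance between models of uncertainty is useful when it tells us that one
model may replace another. For probability measures, total variation does
this. If two distributions agree within $\delta$ on every event, they agree
within $\delta$ on the expectation of every payoff with values in $[0,1]$,
however many outcomes there are.

Imprecise probability replaces a single distribution by a set of them, in
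order to represent incomplete knowledge \cite{walley}. Such a model is often
reported as a lower probability $\lP$, which gives a lower bound for each
event. The distributions respecting these bounds form the \emph{core} of
$\lP$. A cautious decision maker values a payoff by its smallest expectation
over the core \cite{gilboa}, known as the \emph{natural extension} of $\lP$.

Chau, Caprio and Muandet \cite{chau} introduced \emph{integral imprecise
probability metrics} (IIPMs), which compare such models through Choquet
integrals. As they note, the Choquet integral equals the worst-case
expectation for 2-monotone models and is only a lower bound for it in general
\cite[Lemma~5]{chau}. The general case matters in practice, because lower
envelopes of ensembles, which their experiments use, need not be 2-monotone.
No information is lost in principle, since lower probabilities and their
cores determine each other. This leaves a quantitative question.
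\begin{center}
\emph{How small must the IIPM between two lower probabilities be\\
to guarantee that their natural extensions are close?}
\end{center}

We answer it by estimating the modulus of continuity of natural extension on
$K$ outcomes. Two elementary arguments show that a distance $\delta$ in lower
total variation allows a disagreement of at most $\delta+(1-\delta)/\ee$, and
of at most roughly $K^{K/2}\delta$. Our main result,
Theorem~\ref{thm:main}, is that the smaller of these two bounds is essentially
attained for every $\delta$, with both the constant $1/\ee$ and the exponent
$1/2$. Our second result, Theorem~\ref{thm:hard}, shows that the curve
$\delta+(1-\delta)/\ee$ is also the boundary between polynomial time and
NP-hardness when two ensembles are compared.

Section~\ref{sec:background} fixes the definitions.
Sections~\ref{sec:modulus} and~\ref{sec:ensembles} state the results on
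stability and on computation. Section~\ref{sec:related} covers earlier work,
and Section~\ref{sec:discussion} lists limitations and open questions. The
proofs are in Appendix~\ref{app:proofs}.

\section{Background}
\label{sec:background}

\paragraph{Notations.} Except in Theorem~\ref{thm:countable}, $\cX$ is a set
of $K\ge2$ points, all of whose subsets are events. We write $\cP(\cX)$ for
the probability measures on $\cX$, $P[f]$ for the expectation of $f$ under
$P$, and $\Delta_x$ for the point mass at $x$. We put
$\osc(f)=\max f-\min f$, $\osc(\cF)=\sup_{f\in\cF}\osc(f)$ and
$t_+=\max\{t,0\}$. Logarithms are natural unless a base is shown.

\subsection{Integral Imprecise Probability Metrics}

A \emph{lower probability} is a set function of the form
$\lP(A)=\min_{P\in\cC}P(A)$, where $\cC\subseteq\cP(\cX)$ is non-empty and
compact. We call $\lP$ the lower envelope of $\cC$. Its conjugate is
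$\overline P(A)=1-\lP(A^c)$, and it is \emph{2-monotone} if
$\lP(A\cup B)+\lP(A\cap B)\ge\lP(A)+\lP(B)$ for all $A,B$. The Choquet
integral is
\[
\oint f\,d\lP=\min f+\int_{\min f}^{\max f}\lP(\{f>t\})\,dt .
\]

\begin{defn}[\cite{chau}]
For a class $\cF$ of functions on $\cX$, the IIPM and the maximum mean
imprecision are
\[
\IIPM_\cF(\lP,\lQ)=\sup_{f\in\cF}\Big|\oint f\,d\lP-\oint f\,d\lQ\Big|,
\qquad \MMI_\cF(\lP)=\IIPM_\cF(\overline P,\lP).
\]
The class $\cF_{TV}$ of indicator functions gives the \textbf{lower total
variation} $\LTV(\lP,\lQ)=\sup_{A}|\lP(A)-\lQ(A)|$.
\end{defn}

The formula for the Choquet integral gives
\begin{equation}\label{eq:dominates}
\IIPM_\cF(\lP,\lQ)\le\osc(\cF)\,\LTV(\lP,\lQ).
\end{equation}
Models that are close in LTV are thus close in every IIPM with bounded test
functions, and our negative results apply to all of these metrics at once.

\subsection{Beyond Choquet Integration: Cores and Natural Extension}

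\begin{defn}[\cite{walley}]
The \textbf{core} and the \textbf{natural extension} of $\lP$ are
\[
\cM(\lP)=\{P\in\cP(\cX):P(A)\ge\lP(A)\text{ for all }A\},\qquad
\lE_{\lP}[f]=\min_{P\in\cM(\lP)}P[f].
\]
\end{defn}

The lower envelope of $\cM(\lP)$ is again $\lP$. For non-empty compact
$\cC,\cD\subseteq\cP(\cX)$, let
\[
\HTV(\cC,\cD)=\max_{f:\cX\to[0,1]}
\Big|\min_{P\in\cC}P[f]-\min_{Q\in\cD}Q[f]\Big| .
\]
By the minimax theorem, this is the Hausdorff distance in total variation
between the convex hulls of $\cC$ and $\cD$. We abbreviate
\[
\HTV(\lP,\lQ):=\HTV(\cM(\lP),\cM(\lQ))
=\max_{f:\cX\to[0,1]}\big|\lE_{\lP}[f]-\lE_{\lQ}[f]\big| .
\]
Both LTV and HTV are metrics on lower probabilities. They coincide on
2-monotone ones, for which natural extension is Choquet integration
\cite{delbaen}.

\section{The modulus of continuity of natural extension}
\label{sec:modulus}

The question of the introduction concerns the following function.

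\begin{defn}[Modulus of continuity]
For $\delta\in[0,1]$, let $\omega_K(\delta)$ be the supremum of
$\HTV(\lP,\lQ)$ over all lower probabilities on $K$ points with
$\LTV(\lP,\lQ)\le\delta$.
\end{defn}

Clearly $\omega_K(0)=0$. We first record what standard arguments give.

\begin{proposition}\label{prop:upper}
Let $\lP,\lQ$ be the lower envelopes of $\cC,\cD$, and let
$\delta=\LTV(\lP,\lQ)$. Then
\begin{enumerate}
\item[(a)] $\delta\le\HTV(\cC,\cD)\le\delta+(1-\delta)/\ee$;
\item[(b)] $\HTV(\lP,\lQ)\le K2^{1-K}K^{K/2}\,\delta$;
\item[(c)] $\HTV(\lP,\lQ)\le\delta+
\min\{\MMI_{\cF_{TV}}(\lP),\MMI_{\cF_{TV}}(\lQ)\}$.
\end{enumerate}
\end{proposition}

Part (a) is Markov's inequality and part (b) is Cramer's rule. Both look
wasteful for our problem. The proof of (a) never uses that the two sets are
cores, and the bound does not even vanish at $\delta=0$. The proof of (b)
never uses that each bound $\lP(A)$ is attained on the core. Nevertheless,
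neither can be improved by much.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is $K_0$ such that, for all $K\ge K_0$ and all
$\delta\in[0,1]$,
\[
\min\Big\{\frac{K^{K/2}\,\delta}{(\log K)^{5K}},\
\delta+\frac{1-\delta}{\ee}-\varepsilon\Big\}
\ \le\ \omega_K(\delta)\ \le\
\min\Big\{\frac{K^{K/2+1}\,\delta}{2^{K-1}},\
\delta+\frac{1-\delta}{\ee}\Big\}.
\]
\end{theorem}

Substituting particular values of $\delta$ gives a sharp transition.

\begin{corollary}\label{cor:transition}
The best Lipschitz constant of natural extension from LTV to HTV is
$K^{K/2-o(K)}$. For fixed $\delta\in(0,1]$ we have
$\omega_K(\delta)\to\delta+(1-\delta)/\ee$, and
\[
\lim_{K\to\infty}\omega_K\big(K^{-\alpha K}\big)=
\begin{cases}1/\ee&\text{if }0<\alpha<1/2,\\0&\text{if }\alpha\ge1/2.\end{cases}
\]
\end{corollary}

Thus, in the worst case, knowing every $\lP(A)$ to $0.49\,K\log_2K$ binary
digits gives asymptotically no better guarantee on $\lE_{\lP}$ than knowing it
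to $\log_2K$ digits. With $0.5\,K\log_2K$ digits the uncertainty disappears.

\paragraph{Idea of the construction.} Systems of equations $P(A_j)=c_j$ can be
very ill-conditioned \cite{alonvu}, but this alone does not prove the theorem.
If a small change of the $c_j$ moves the solution set, the movement is normally
visible in the lower probability of some \emph{other} event. For instance, if
the solution is unique then LTV and HTV agree. We need a system that amplifies
a perturbation $K^{K/2-o(K)}$ times without any of the $2^K$ events detecting
the amplified signal.

Under linear programming duality, equations become variables and points of
$\cX$ become linear relations among them. An event becomes a pattern of
\emph{faults}, in which some relations are violated by exactly $1$. Hiding the
perturbation from every event therefore amounts to multiplying by a huge number
correctly under every feasible fault pattern. Simple duplication of the circuit
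would lose a constant factor in the exponent. We avoid this loss by using that
all faults have the same sign. A few \emph{sentinel} relations can then detect
any fault in a large module, and one checksum module protects many others.

\subsection{Example consequences for the IIPM framework}

\subsubsection{Data processing}

Total variation between probability measures cannot increase under a Markov
kernel $W$. For a lower probability, the natural image $W\lP$ is the lower
envelope of $\{WP:P\in\cM(\lP)\}$. If $W$ outputs $1$ with probability $f(x)$
and $0$ otherwise, then $(W\lP)(\{1\})=\lE_{\lP}[f]$. By
Theorem~\ref{thm:main}, a single randomised binary decision can raise LTV from
$K^{-K/2+o(K)}$ to $1/\ee-o(1)$.

\subsubsection{Countable spaces}

On a fixed finite space, natural extension is continuous by
Proposition~\ref{prop:upper}(b). On a countable space it is not.

\begin{theorem}\label{thm:countable}
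For every $\varepsilon>0$ there are a countable set $\cX$, a function
$f:\cX\to[0,1]$, and lower probabilities $\lP,\lP_1,\lP_2,\dots$, each the
envelope of a set of probability measures that is compact in total variation,
such that
\[
\LTV(\lP_i,\lP)\to0\qquad\text{and}\qquad
\lE_{\lP_i}[f]\ge\lE_{\lP}[f]+1/\ee-\varepsilon\quad\text{for all }i.
\]
\end{theorem}

By \eqref{eq:dominates}, this sequence also converges in the lower Dudley
metric and in the Choquet weak sense considered in \cite{chau}.

\section{Comparing ensembles with IIPM: a sharp computational threshold}
\label{sec:ensembles}

An \emph{ensemble} is a finite list of rational probability vectors on $\cX$.
The imprecision $\MMI_{\cF_{TV}}$ of its lower envelope is easy to compute,
being the largest total variation distance between two members
\cite{gonzalez}. Comparing the envelopes of two different ensembles turns out
to be harder.

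\begin{theorem}\label{thm:hard}
Let the input be two ensembles, with lower envelopes $\lP$ and $\lQ$.
\begin{enumerate}
\item[(a)] In polynomial time one can find an event $A$ such that
$\delta_A:=|\lP(A)-\lQ(A)|$ satisfies
$\delta_A\le\LTV(\lP,\lQ)\le\delta_A+(1-\delta_A)/\ee$.
\item[(b)] For every fixed rational $\delta\in[0,1)$ and every
$\varepsilon\in(0,(1-\delta)/\ee)$, it is NP-hard to distinguish
\[
\LTV(\lP,\lQ)\le\delta\qquad\text{from}\qquad
\LTV(\lP,\lQ)\ge\delta+(1-\delta)/\ee-\varepsilon .
\]
\end{enumerate}
\end{theorem}

Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time approximation factor
for $1-\LTV$ is therefore $\ee/(\ee-1)$. The case $\delta=0$ says that it is
NP-hard to tell whether two ensembles define the same lower probability or
disagree by almost $1/\ee$ on some event. In particular, any IIPM that
separates lower probabilities is NP-hard to approximate within any finite
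factor.

\section{Related work}
\label{sec:related}

\paragraph{Distances for imprecise probabilities.} IIPMs \cite{chau} extend the
integral probability metrics of \cite{muller}. \v Skulj and Hable
\cite{skuljhable} use HTV to study imprecise Markov chains, and Nieto-Barba,
Miranda and Montes \cite{nieto} examine other extensions of total variation.
Gonz\'alez-Garc\'ia et al.\ \cite{gonzalez} point out that IIPMs cannot separate
different credal sets with the same envelope. The closest work to ours is that
of \v Skulj \cite{skulj}. For a lower prevision known exactly on finitely many
gambles, he computes by quadratic programming how far other coherent extensions
can be from the natural one. These last two works concern the information lost
in passing from a credal set to finitely many bounds. In
Theorem~\ref{thm:main} both models are natural extensions, so nothing is lost,
and the issue is conditioning.

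\paragraph{Cores and ill-conditioned systems.} Lower probabilities are the
normalised non-negative exact games of Schmeidler \cite{schmeidler}, so
$\omega_K$ is also the modulus of continuity of the core on these games.
Harris, Prasad and Trockman \cite{harris} study the sensitivity of the least
core in terms of constraint violations, whereas we ask for distance to the
core. Converting the former into the latter is the subject of Hoffman's bound
\cite{hoffman}, of which Proposition~\ref{prop:upper}(b) is an instance.
H\aa stad \cite{hastad} and Alon and V\~u \cite{alonvu} showed that threshold
weights and inverses of $0/1$ matrices can be of order $n^{n/2-o(n)}$. This is
the origin of our exponent. The multiplier inside Lemma~\ref{lem:amplifier} is
a short construction of the same order, with a weaker error term. Its
protection against faults borrows two classical ideas: bundles of redundant
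wires \cite{vonneumann} and checksums for linear computations \cite{huang}.

\paragraph{The constant $1/\ee$ and hardness.} The calculation in
Proposition~\ref{prop:upper}(a), and the equal-revenue distribution that makes
it tight, are familiar from robust pricing \cite{bergemann,condorelli}. We
claim no novelty for them. Theorem~\ref{thm:hard}(b) is a reduction from a
hypergraph colouring theorem of Guruswami and Lee \cite{guruswami}. To our
knowledge, the lower bound in Theorem~\ref{thm:main},
Theorem~\ref{thm:countable} and the threshold in Theorem~\ref{thm:hard} are new.

\section{Discussion, limitations, and future directions}
\label{sec:discussion}

A small LTV certifies similar cautious valuations when both models are
2-monotone, or when one of them has small MMI
(Proposition~\ref{prop:upper}(c)). For general lower probabilities it does so
only at the scale $K^{-K/2+o(K)}$.

Our results are worst-case and asymptotic. The threshold $K_0$ from our proof
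is extremely large, and we make no claim about typical trained models. The two
Lipschitz constants in Theorem~\ref{thm:main} differ by a factor
$\exp(O(K\log\log K))$, and we have not determined the second-order term. Our
constructions also place no bound on the number of distributions generating
the envelopes. It would be useful to know the modulus for ensembles of a fixed
size, and to find a class larger than the 2-monotone models on which LTV and
HTV are comparable independently of $K$.

\appendix
\section{Proofs and derivations}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
(a) Indicator functions give the lower bound. For the upper bound, fix
$f:\cX\to[0,1]$ and put
\[
u=1-\min_{P\in\cC}P[f],\qquad w=1-\delta,\qquad
h=\min_{P\in\cC}P[f]-\min_{Q\in\cD}Q[f].
\]
Markov's inequality for $1-f$ gives $\lP(\{f>t\})\ge1-u/(1-t)$ for $0\le t<1$.
Hence $Q(\{f>t\})\ge w-u/(1-t)$ for every $Q\in\cD$. If $u\ge w$ then
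$h\le1-u\le\delta$. If $u=0$ then $Q[f]\ge w$, and again $h\le\delta$.
Otherwise, integrating over $0\le t\le1-u/w$ gives $Q[f]\ge w-u-u\log(w/u)$, so
\[
h\le\delta+u\log(w/u)\le\delta+w/\ee .
\]
Exchanging $\cC$ and $\cD$ proves (a). For later use, note that the bound on
$h$ needed only $\lP(\{f>t\})-\lQ(\{f>t\})\le\delta$ for all $t$.

(b) The value $\lE_{\lP}[f]$ is the minimum of $P[f]$ over $P\in\mathbb R^\cX$
subject to $P(\cX)=1$ and $P(A)\ge\lP(A)$ for all $A$. The singleton
constraints already imply $P\ge0$. By duality,
$f=c+\sum_{i=1}^k\lambda_i\one_{A_i}$, where $\lambda_i\ge0$ and the constraints
for the $A_i$ are tight at a minimiser. By Carath\'eodory's theorem for cones,
applied modulo constants, we may take $1,\one_{A_1},\dots,\one_{A_k}$ linearly
independent, so $k<K$. Then
\[
\lE_{\lQ}[f]\ge c+\sum_i\lambda_i\lQ(A_i)\ge\lE_{\lP}[f]-\delta\sum_i\lambda_i .
\]
Restrict to $k+1$ points on which these functions remain independent and apply
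Cramer's rule. The denominator is a non-zero integer. The numerator of
$\lambda_i$ is a determinant with one column of ones and $k$ columns with
entries in $[0,1]$. Subtract half of the first column from the others.
Hadamard's inequality then gives
$\lambda_i\le2^{-k}(k+1)^{(k+1)/2}\le2^{1-K}K^{K/2}$, and (b) follows by
symmetry.

(c) We have
\[
\lE_{\lP}[f]-\lE_{\lQ}[f]\le\oint f\,d\overline P-\oint f\,d\lQ
\le\max_A\big(\overline P(A)-\lQ(A)\big).
\]
Write $\overline P-\lQ$ either as $(\overline P-\lP)+(\lP-\lQ)$ or as
$(\overline P-\overline Q)+(\overline Q-\lQ)$, and use symmetry.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The upper bound is Proposition~\ref{prop:upper}. For the lower bound we first
describe a distribution that produces the constant $1/\ee$, then build the
amplifiers that produce the exponent, and finally join the two.

\subsubsection{A discrete equal-revenue distribution}
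\label{app:seed}

Fix an integer $L\ge9$ and put
\[
u=\frac{\lfloor L/\ee\rfloor}{L},\qquad \rho=u-\frac2L,\qquad
\gamma=\frac uL,\qquad q_y=\min\Big\{1,\frac u{1-y/L}\Big\}\quad(0\le y<L).
\]
Then $0<\rho<1$ and $\rho\ge1/\ee-3/L$. On $\{0,\dots,L\}$, define the function
$g(y)=y/L$ and probability measures $r$ and $\pi_y$ by
\[
r(\{0,\dots,y\})=(1-1/L)\,q_y,\qquad \pi_y=q_y\Delta_y+(1-q_y)\Delta_L
\qquad(0\le y<L).
\]
They satisfy
\begin{equation}\label{eq:seed}
\begin{gathered}
r(\{0\})\ge\rho,\qquad r(\{y+1,\dots,L\})\ge1-q_y+\gamma,\\
\pi_y[g]\ge1-u,\qquad r[g]\le1-u-\rho .
\end{gathered}
\end{equation}
The first three inequalities are immediate. For the last, $u\le1/\ee$ gives
\[
\int_0^1\min\{1,u/(1-t)\}\,dt=u+u\log(1/u)\ge2u .
\]
The integrand is monotone with values in $[0,1]$, so
$\frac1L\sum_yq_y\ge2u-1/L$. Therefore
$r[g]=1-(1-1/L)\frac1L\sum_yq_y\le1-2u+2/L$.

\begin{lemma}\label{lem:fibre}
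Let $A\subseteq\{0,\dots,L\}$, let $\ell\le\one_A$ be a real function on
$\{0,\dots,L\}$, and put $\lambda_y=\ell(y)-\ell(y-1)$ for $1\le y\le L$. For
any $m\in\mathbb R$,
\[
r[\one_A-\ell]\ \ge\ \rho\sum_y\lambda_y-\Big(\sum_y|\lambda_y-m|-\gamma\Big)_+ .
\]
\end{lemma}

\begin{proof}
Let $s=\one_A-\ell\ge0$, $\theta=\ell(L)-\ell(0)=\sum_y\lambda_y$ and
$E=\sum_y|\lambda_y-m|$. We may assume $\theta>0$. If $\one_A(L)\le\one_A(0)$,
then $s(0)\ge s(0)-s(L)\ge\theta$, so $r[s]\ge\rho\theta$.

Otherwise $L\in A$ and $0\notin A$. Let $y<L$ be the largest element outside
$A$. By \eqref{eq:seed},
$r(A)\ge\pi_y(A)+\gamma\ge\pi_y[\ell]+\gamma$. The function $\ell-\theta g$ has
oscillation at most $E$, because its increment from $y'$ to $y''>y'$ is
\[
\sum_{i=1}^L\Big(\one_{\{y'<i\le y''\}}-\frac{y''-y'}L\Big)(\lambda_i-m).
\]
Hence
$r[s]\ge\gamma+\pi_y[\ell]-r[\ell]\ge\gamma+\theta(\pi_y[g]-r[g])-E
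\ge\gamma+\rho\theta-E$.
\end{proof}

\subsubsection{Fault-tolerant amplifiers}

Given finitely many real variables, a \emph{test} is the sum of a subset of
them. The subset is its \emph{support}. Fix an integer $N\ge4$. The indices
$a\in\{1,\dots,N\}$ are called \emph{lanes}.

\begin{defn}[Amplifier]
An amplifier of size $n$ and gain $\Lambda\ge2$ consists of finitely many
variables, including $2N$ distinct inputs $\sigma_1,\dots,\sigma_N$ and outputs
$\tau_1,\dots,\tau_N$, and a list of $n$ tests with non-empty supports, such
that the following hold.
\begin{enumerate}
\item[(G1)] Some assignment with $\sigma_a=1$ and $\tau_a=\Lambda$ for all $a$
makes every test vanish.
\item[(G2)] If every test takes a value in $\{0,1\}$, then there is
$t\in\mathbb R$ such that all inputs but at most one equal $t$, and all outputs
but at most one equal $\Lambda t$.
\item[(G3)] Each difference $\tau_a-\tau_{a'}$ is the difference of two tests in
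the list.
\end{enumerate}
\end{defn}

\begin{lemma}\label{lem:amplifier}
For every prime $p$ that is large enough in terms of $N$, there is an amplifier
of size $n\le2p^2\log p$ and gain $\Lambda\ge(p/\log^2p)^n$.
\end{lemma}

\begin{proof}
Put $b=\lceil p/\log p\rceil$ and $B=\lceil\log p\rceil$, so that $2\le b<p$.

\emph{Step 1: a multiplier.} In the grid $\{1,\dots,b\}\times\mathbb F_p$,
consider the $p^2$ lines $\{(i,\alpha i+\beta):1\le i\le b\}$ with
$\alpha,\beta\in\mathbb F_p$. Two distinct lines share at most one point. They
are disjoint if they have the same $\alpha$ or the same $\beta$. Changing one
parameter at a time, we can therefore list the lines as
$\mathsf L_1,\dots,\mathsf L_{p^2}$ with consecutive lines disjoint. Take a
variable $x_j$ for each line, a variable $z_t$ for each grid point, and the
$k=bp+p^2-1$ tests
\[
U_t=z_t+\sum_{j:\,t\in\mathsf L_j}x_j,\qquad
V_j=x_{j+1}+\sum_{t\in\mathsf L_j}z_t
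+\sum_{j'\ne j:\ \mathsf L_{j'}\cap\mathsf L_j\ne\emptyset}x_{j'}\quad(j<p^2).
\]
No variable is repeated in $V_j$, since $\mathsf L_{j+1}$ misses $\mathsf L_j$.
We have
\[
V_j-\sum_{t\in\mathsf L_j}U_t=x_{j+1}-b\,x_j .
\]
Write $\mathrm{in}=x_1$, $\mathrm{out}=x_{p^2}$ and $\Lambda_0=b^{p^2-1}$. If
all $k$ tests vanish, then $\mathrm{out}=\Lambda_0\,\mathrm{in}$. Conversely,
every value of $\mathrm{in}$ extends to an assignment on which they all vanish.

\emph{Step 2: sentinels.} Let $F$ be the sum of the $k$ tests. Its coefficients
are integers in $[0,k]$, so binary expansion gives $F=\sum_{i=0}^h2^iS_i$, where
$h=\lfloor\log_2k\rfloor$ and each $S_i$ is a possibly empty test. Add variables
$v_0,\dots,v_h$ and $v'_i,v''_i$ for $1\le i\le h$. Add the $3h+2$
\emph{sentinel} tests
\[
v_i+v'_{i+1}+v''_{i+1}+S_i\ \ (0\le i\le h),\qquad
v_i+v'_i,\ \ v_i+v''_i\ \ (1\le i\le h),\qquad v_0,
\]
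where $v'_{h+1}$ and $v''_{h+1}$ are omitted. The sentinels other than the last
vanish exactly when $v_i=-\sum_{j\ge i}2^{j-i}S_j$ and $v'_i=v''_i=-v_i$. In
that case the last one equals $-F$. Call the multiplier together with its
sentinels a \emph{module}. Every value of $\mathrm{in}$ still extends to an
assignment on which all tests of the module vanish. Moreover,
\begin{equation}\label{eq:module}
\text{all tests are non-negative and all sentinels vanish}
\quad\Longrightarrow\quad \mathrm{out}=\Lambda_0\,\mathrm{in},
\end{equation}
because $F=0$ then forces each of the $k$ multiplier tests to vanish.

\emph{Step 3: lanes and a checksum.} Take disjoint modules numbered
$0,\dots,B$, with ports $\mathrm{in}_i$ and $\mathrm{out}_i$. Add variables
$\kappa,\kappa'$, and $\theta_{0,a},\dots,\theta_{B,a}$ for each lane $a$. The
inputs are $\sigma_a=\theta_{0,a}$ and the outputs are $\tau_a=\theta_{B,a}$. For
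each lane add the \emph{link} tests
\begin{align*}
&\mathrm{in}_i+\theta_{i-1,a},&&\mathrm{out}_i+\theta_{i,a}&&(1\le i\le B),\\
&\mathrm{in}_0+\sum_{i=0}^{B-1}\theta_{i,a},&&
\mathrm{out}_0+\sum_{i=1}^{B}\theta_{i,a},\\
&\kappa+\theta_{0,a},&&\kappa'+\theta_{B,a}.
\end{align*}
Call sentinels and links \emph{watched}. For every two watched tests with
disjoint supports, add their sum as a further test. This completes the
construction. We verify (G1)--(G3) with $\Lambda=\Lambda_0^B$.

For (G1), take $\theta_{i,a}=\Lambda_0^i$, $\kappa=-1$ and $\kappa'=-\Lambda$.
Give the modules their vanishing assignments with
$\mathrm{in}_i=-\Lambda_0^{i-1}$ for $i\ge1$ and
$\mathrm{in}_0=-\sum_{i<B}\Lambda_0^i$. The links containing $\kappa'$ give (G3).

For (G2), suppose that all tests lie in $\{0,1\}$. The added sums ensure that
\begin{equation}\label{eq:pair}
\text{no two watched tests with disjoint supports both equal }1.
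\end{equation}
Let $t$ be the smallest input. In any lane with $\theta_{0,a}>t$, both
$\kappa+\theta_{0,a}$ and $\mathrm{in}_1+\theta_{0,a}$ equal $1$. If two lanes
$a\ne a'$ had this property, the tests $\kappa+\theta_{0,a}$ and
$\mathrm{in}_1+\theta_{0,a'}$ would contradict \eqref{eq:pair}. So all inputs but
at most one equal $t$. Using $\kappa'$ and $\mathrm{out}_B$ in the same way, all
outputs but at most one share a value $t'$.

Define the defects
\[
\xi_{i,a}=\theta_{i,a}-\Lambda_0\theta_{i-1,a}\quad(1\le i\le B),\qquad
\xi_{0,a}=\sum_{i=1}^B\xi_{i,a}.
\]
For $0\le i\le B$, let \emph{cell} $(i,a)$ consist of the sentinels of module
$i$ and the two links joining that module to lane $a$. By \eqref{eq:module}, if
$\xi_{i,a}\ne0$ then some test in cell $(i,a)$ equals $1$. By the definition of
$\xi_{0,a}$, a lane with a non-zero defect has at least two of them. If two lanes
$a\ne a'$ had non-zero defects, we could therefore choose $i\ne i'$ with
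$\xi_{i,a}\ne0$ and $\xi_{i',a'}\ne0$. Cells $(i,a)$ and $(i',a')$ have no
variable in common, which contradicts \eqref{eq:pair}. So at most one lane has a
non-zero defect. Since $N\ge4$, some lane has input $t$, output $t'$ and only
zero defects. Hence $t'=\Lambda t$.

\emph{Step 4: counting.} There are $O_N(\log^2p)$ watched tests, so
\[
n=(B+1)k+O_N(\log^4p)=Bp^2\big(1+O_N(1/\log p)\big).
\]
Since $\log\Lambda=B(p^2-1)\log b$, we get
$\frac1n\log\Lambda\ge\log p-\log\log p-O_N(1)$. Both claims follow for large
$p$.
\end{proof}

We also need (G2) when the tests are only approximately Boolean. By the
\emph{median} of $M$ numbers we mean the $\lceil M/2\rceil$-th smallest.

\begin{lemma}\label{lem:robust}
Let $T$ be the $0/1$ matrix whose rows are the tests of an amplifier of size $n$
and gain $\Lambda$, and put $C(n)=4(n!)^2$. Suppose that an assignment $\lambda$
satisfies $\|T\lambda-w\|_\infty\le s$ for some
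$w\in\{0,1\}^n\cup\{0,-1\}^n$. Let $m$ and $m'$ be the medians of its inputs and
outputs. Then
\begin{enumerate}
\item[(i)] $|m'/\Lambda-m|\le C(n)s$;
\item[(ii)] $|\sigma_a-m|\le C(n)s$ for all lanes but at most one;
\item[(iii)] $|\tau_a-m'|\le1+2s$ for every lane.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ have rank $k\le n$. The inverse of a non-singular $k\times k$ submatrix
has entries of absolute value at most $(k-1)!$. Hence every $z$ in the range of
$T$ equals $T\lambda''$ for some $\lambda''$ with
$\|\lambda''\|_\infty\le n!\,\|z\|_\infty$.

If $w$ is in the range, apply this to $z=T\lambda-w$. If it is not, the matrix
$[T\mid w]$ has a non-zero integer minor of order $k+1\le n$ that uses the last
column. Replacing $w$ by $w-T\lambda$ does not change this minor, so
$1\le n!\,s$. Then $\|T\lambda\|_\infty\le1+s\le2\,n!\,s$, and we take
$z=T\lambda$.

In both cases $\lambda=\lambda'+\lambda''$ with $T\lambda'\in\{w,0\}$ and
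$\|\lambda''\|_\infty\le C(n)s/2$. Apply (G2) to $\lambda'$ or to $-\lambda'$. It
gives $t$ such that all inputs of $\lambda$ but at most one are within $C(n)s/2$
of $t$, and all outputs but at most one are within $C(n)s/2$ of $\Lambda t$. As
$N\ge4$, the medians obey the same bounds. This proves (i) and (ii). Part (iii)
follows from (G3).
\end{proof}

\subsubsection{The sample space}
\label{app:space}

Fix $L$ as above and $\eta\in(0,1)$, and put $\rho'=(1-\eta)^2\rho$. Choosing $L$
large and $\eta$ small brings $\rho'$ as close to $1/\ee$ as we wish. Choose
$N\ge4$ with $\lceil2/\gamma\rceil+1\le\eta N$. Fix one amplifier, called
\emph{small}, and let $n_0$ be its size. Put $Z=2(n_0+1)C(n_0)+2$ and choose an
even integer $D\ge(2+3Z)/\eta$. All these constants depend only on $L$ and
$\eta$.

Consider a sequence of $I\ge1$ amplifiers with sizes $n_i$ and gains
$\Lambda_i$. Write $C_i=C(n_i)$, $G_0=1$ and $G_i=\Lambda_1\cdots\Lambda_i$.
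Call the sequence \emph{admissible} if
\begin{equation}\label{eq:admissible}
\sum_{i=1}^I\frac{(n_i+1)C_i}{G_{i-1}}\le Z .
\end{equation}
Since all gains are at least $2$, any sequence of small amplifiers is
admissible. So is a sequence of $I_0$ small amplifiers followed by any number of
amplifiers of size $n$, provided that $2^{I_0}\ge(n+1)C(n)$. Fix an admissible
sequence.

\paragraph{Variables.} Take \emph{base variables} $\lambda_{a,d,y}$ for
$1\le a\le N$, $1\le d\le D$ and $1\le y\le L$, one variable
$\lambda_{\mathrm{bal}}$, and the variables of the amplifiers. Identify the
outputs of amplifier $i$ with the inputs of amplifier $i+1$, lane by lane. In
the first amplifier, replace the input $\sigma_a$ by
$\sum_{d,y}\lambda_{a,d,y}$. Tests remain tests under this substitution. Denote
the resulting variables by $(\lambda_j)_{j\in J}$, and let $j_*$ index the first
output of the last amplifier.

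\paragraph{Points.} Each point $x$ of $\cX$ carries a test $T_x$. The points are:
\begin{itemize}
\item \emph{fibre points} $(a,d,y)$ with $0\le y\le L$, carrying
$\lambda_{a,d,1}+\dots+\lambda_{a,d,y}$;
\item a \emph{balance point} for each set $S$ of exactly half of the base
variables, carrying $\lambda_{\mathrm{bal}}+\sum_{j\in S}\lambda_j$;
\item one point for each test of each amplifier, carrying that test;
\item an \emph{origin} $o$ and any number of padding points, all carrying the
empty test.
\end{itemize}
Let $A_j$ be the set of points whose test contains $\lambda_j$, so that
$T_x(\lambda)=\sum_j\lambda_j\one_{A_j}(x)$.

\paragraph{The payoff.} Let $\lambda^*$ assign $1/L$ to each base variable,
$-ND/2$ to $\lambda_{\mathrm{bal}}$, and $DG_{i-1}$ times the assignment of (G1)
to amplifier $i$. These choices respect the identifications, and
\begin{equation}\label{eq:payoff}
f:=\sum_j\lambda^*_j\one_{A_j}=
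\begin{cases}y/L&\text{at the fibre point }(a,d,y),\\0&\text{elsewhere,}\end{cases}
\qquad\lambda^*_{j_*}=DG_I .
\end{equation}

\paragraph{The reference measure.} Put $\mu_i=3C_i/(DG_{i-1})$. Let $R$ give mass
$\mu_i$ to each point of amplifier $i$, mass $\sum_i\mu_i$ to the origin, and
mass $1/D$ to each of two fixed complementary balance points $S_0$ and $S_0^c$.
The total $\mu$ of these masses is at most $(2+3Z)/D\le\eta$. Give the fibre
point $(a,d,y)$ mass $(1-\mu)r(\{y\})/(ND)$, and all other points mass zero. Then
$R\in\cP(\cX)$. Finally, put
\[
\delta_0=\frac{\rho'}{DG_I}.
\]

\begin{lemma}\label{lem:key}
Let $A\subseteq\cX$, and suppose that
$\ell=c+\sum_j\lambda_j\one_{A_j}\le\one_A$ for some real $c$ and $\lambda_j$.
Then $\delta_0(\lambda_{j_*}-1)\le R[\one_A-\ell]$.
\end{lemma}

\begin{proof}
Let $s=\one_A-\ell\ge0$. Put $s_0=s(S_0)+s(S_0^c)$. For $i\ge1$, let $s_i$ be the
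maximum of $s$ over the origin and the points of amplifier $i$. Let $\Phi$ be the
contribution of the fibre points to $R[s]$. By the definition of $R$,
\begin{equation}\label{eq:budget}
R[s]\ge\Phi+\frac{s_0}D+\frac3D\sum_{i=1}^I\frac{C_is_i}{G_{i-1}} .
\end{equation}

\emph{The amplifiers.} For a point $x$ of amplifier $i$,
\[
T_x(\lambda)=\ell(x)-\ell(o)=\big(\one_A(x)-\one_A(o)\big)-\big(s(x)-s(o)\big).
\]
The first bracket lies in $\{0,1\}$ for all $x$ if $o\notin A$, and in $\{0,-1\}$
for all $x$ if $o\in A$. The second has absolute value at most $s_i$. So
Lemma~\ref{lem:robust} applies to each amplifier. Let $m_0$ be the median input
of the first amplifier, and $m_i$ the median output of amplifier $i$. Parts (i)
and (iii) give $m_i/G_i\le(m_{i-1}+C_is_i)/G_{i-1}$ and
$\lambda_{j_*}-1\le m_I+2s_I$. Therefore
\begin{equation}\label{eq:chain}
\frac{\lambda_{j_*}-1}{G_I}\le m_0+2\sum_{i=1}^I\frac{C_is_i}{G_{i-1}} .
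\end{equation}

\emph{The balance points.} Let $m$ be the median of the base variables, and let
$S$ consist of the larger half of them. Then $\ell(S)\le1$ and
$\ell(S)+\ell(S^c)=\ell(S_0)+\ell(S_0^c)\ge-s_0$. With
$E_{a,d}=\sum_y|\lambda_{a,d,y}-m|$, it follows that
\[
\sum_{a,d}E_{a,d}=\ell(S)-\ell(S^c)\le2+s_0 .
\]
Discard the $\lceil2/\gamma\rceil$ lanes with the largest values of
$\sum_dE_{a,d}$. Every other lane has
$\sum_dE_{a,d}\le\gamma(2+s_0)/2\le\gamma+s_0$, and hence
\[
\sum_d(E_{a,d}-\gamma)_+\le\Big(\sum_dE_{a,d}-\gamma\Big)_+\le s_0 .
\]
Also discard the exceptional lane, if there is one, from
Lemma~\ref{lem:robust}(ii) for the first amplifier. At least $(1-\eta)N$ lanes
remain, and each satisfies $\sum_{d,y}\lambda_{a,d,y}\ge m_0-C_1s_1$.

\emph{The fibres.} The increments of $\ell$ along the fibre $(a,d,\cdot)$ are the
$\lambda_{a,d,y}$. Summing Lemma~\ref{lem:fibre} over $d$ shows that each
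remaining lane satisfies
\[
\sum_dr[s(a,d,\cdot)]\ge\rho m_0-C_1s_1-s_0 .
\]
The left side is non-negative for every lane, so
\begin{equation}\label{eq:fibres}
\Phi\ge\frac{(1-\eta)^2}D\,(\rho m_0-C_1s_1-s_0)_+
\ge\frac{\rho'm_0-C_1s_1-s_0}D .
\end{equation}
Multiply \eqref{eq:chain} by $\rho'/D$, and use $\rho'\le1$ and
\eqref{eq:fibres}. This gives
\[
\delta_0(\lambda_{j_*}-1)\le\Phi+\frac{s_0+C_1s_1}D
+\frac2D\sum_{i=1}^I\frac{C_is_i}{G_{i-1}},
\]
which is at most $R[s]$ by \eqref{eq:budget}.
\end{proof}

\begin{lemma}\label{lem:model}
For $0\le\delta\le\delta_0$, the set
\[
\cC_\delta=\big\{P\in\cP(\cX):\ P(A_{j_*})=R(A_{j_*})+\delta,\
P(A_j)=R(A_j)\text{ for }j\ne j_*\big\}
\]
is non-empty and is the core of its lower envelope $\lP$. Moreover,
\[
\lP(A)\le R(A)+\delta\quad\text{for all }A,\qquad
\lE_{\lP}[f]=R[f]+DG_I\,\delta .
\]
\end{lemma}

\begin{proof}
Fix $A$. The dual of the linear programme $\min_{P\in\cC_\delta}P(A)$ maximises
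$R[\ell]+\delta\lambda_{j_*}$ over all $(c,\lambda)$ with
$\ell=c+\sum_j\lambda_j\one_{A_j}\le\one_A$. The zero vector is feasible. Every
feasible vector satisfies $\delta(\lambda_{j_*}-1)\le R[\one_A-\ell]$, trivially
if $\lambda_{j_*}\le1$ and by Lemma~\ref{lem:key} otherwise. So the dual value is
at most $R(A)+\delta$. By strong duality, $\cC_\delta\ne\emptyset$ and
$\lP(A)\le R(A)+\delta$.

Since $P(A_j)$ is constant on $\cC_\delta$, we have $\lP(A_j)+\lP(A_j^c)=1$. Every
member of $\cM(\lP)$ therefore satisfies the equations defining $\cC_\delta$, and
so $\cM(\lP)=\cC_\delta$. By \eqref{eq:payoff}, each $P\in\cC_\delta$ has
$P[f]=R[f]+\delta\lambda^*_{j_*}$.
\end{proof}

\subsubsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $L$ and $\eta$ with $\rho'\ge1/\ee-\varepsilon/2$. Implicit constants may
depend on these choices, and $K$ is large. Take a prime $p$ with
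$\sqrt K/\log^2K\le p\le2\sqrt K/\log^2K$. Lemma~\ref{lem:amplifier} gives a
\emph{large} amplifier of size $n=O(K/\log^3K)$ and gain at least
$(\sqrt K/\log^4K)^n$.

Start the sequence with $I_0=\lceil\log_2((n+1)C(n))\rceil=O(K/\log^2K)$ small
amplifiers. Append as many large ones as fit into a sample space of $K-2$ points,
and pad to exactly that size. The sequence is admissible. There are only $O(1)$
fibre and balance points, so the large amplifiers occupy at least $K-K/\log K$
points. Thus
\[
\log G_I\ge K\Big(1-\frac1{\log K}\Big)\Big(\frac12\log K-4\log\log K\Big)
\ge\frac K2\log K-5K\log\log K .
\]
In particular, $\delta_0\le\varepsilon/2$.

Suppose first that $\delta\le\delta_0$. Take $\lP$ from Lemma~\ref{lem:model},
and let $\lQ=\min\{\lP,R\}$ be the lower envelope of $\cC_\delta\cup\{R\}$. Then
$\LTV(\lP,\lQ)\le\delta$ and $R\in\cM(\lQ)$, so
\[
\lE_{\lP}[f]-\lE_{\lQ}[f]\ge DG_I\,\delta\ge K^{K/2}(\log K)^{-5K}\,\delta .
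\]
Adding two points of upper probability zero gives an example on $K$ points.

Now suppose that $\delta>\delta_0$. Take the pair $\lP,\lQ$ constructed for
$\delta_0$, whose natural extensions differ on $f$ by at least $\rho'$. Add points
$z_0,z_1$ with $f(z_0)=0$ and $f(z_1)=1$. With $t=\delta-\delta_0$, define the
lower probabilities
\[
\lP'(A)=(1-t)\lP(A\cap\cX)+t\Delta_{z_1}(A),\qquad
\lQ'(A)=(1-t)\lQ(A\cap\cX)+t\Delta_{z_0}(A).
\]
Then $\LTV(\lP',\lQ')\le\delta$. Their cores are $(1-t)\cM(\lP)+t\Delta_{z_1}$ and
$(1-t)\cM(\lQ)+t\Delta_{z_0}$, because the bounds on $\cX$ and on the new point
already add up to $1$. Their natural extensions therefore differ on $f$ by at
least
\[
t+(1-t)\rho'\ge\delta-\delta_0+(1-\delta)\rho'
\ge\delta+\frac{1-\delta}{\ee}-\varepsilon .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:countable}}

\begin{proof}
Choose $\rho'\ge1/\ee-\varepsilon$. Apply Appendix~\ref{app:space} to $I$ small
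amplifiers, without padding. This gives spaces
$\cX_1\subset\cX_2\subset\cdots$, reference measures $R_I$, and numbers
$\delta_I=\rho'/(DG_I)\le2^{-I}$. Let $\cC_I$ and $\lP_I$ be given by
Lemma~\ref{lem:model} with $\delta=\delta_I$, and regard them as models on
$\cX=\bigcup_I\cX_I$. Since $\lP_I(\cX_I)=1$, the core of $\lP_I$ is still
$\cC_I$. The payoff $f$ does not depend on $I$. The measures $R_I$ converge in
total variation to a probability measure $R_\infty$, and
$R_I[f]\ge R_\infty[f]$ because the mass of the fibres decreases with $I$.

Let $x$ be a point of amplifier $i$, where $3\le i\le I$. Its test is non-empty,
so $x\in A_j$ for some variable $j$ of that amplifier. The event $A_j$ contains
only points of amplifiers $i-1$, $i$ and $i+1$. Every $P\in\cC_I$ thus satisfies
\[
P(\{x\})\le R_I(A_j)+\delta_I\le3n_0\mu_{i-1}+2^{-i}=O(2^{-i}),
\]
uniformly in $I$. Hence all the $\cC_I$ lie in one compact subset of
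$\ell_1(\cX)$. A subsequence converges in Hausdorff distance to a non-empty
compact set of probability measures. Let $\lP$ be its lower envelope. Along this
subsequence, $\LTV(\lP_I,\lP)\to0$. Passing to the limit in
$\lP_I\le R_I+\delta_I$ shows that $R_\infty\in\cM(\lP)$. Therefore
\[
\lE_{\lP_I}[f]=R_I[f]+\rho'\ge R_\infty[f]+\rho'\ge\lE_{\lP}[f]+\rho' .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

We use the following published result.

\begin{theorem}[Guruswami and Lee \cite{guruswami}]\label{thm:gl}
Fix integers $M,L\ge2$ and a number $\gamma>0$. Given an $ML$-uniform hypergraph
on a vertex set $V$, it is NP-hard to distinguish the following two cases.
\begin{enumerate}
\item[(Yes)] There is a colouring $\chi:V\to\{1,\dots,L\}$ under which every
hyperedge has at least $M-1$ vertices of each colour.
\item[(No)] Every set containing at least a fraction $\gamma$ of the vertices
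contains a hyperedge.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(a) Let the ensembles be $\cC$ and $\cD$. For each $Q\in\cD$, solve the linear
programme that maximises $z-Q[f]$ subject to $0\le f\le1$ and $z\le P[f]$ for all
$P\in\cC$. Do the same with the ensembles exchanged. The largest value is
$\HTV(\cC,\cD)$, attained by some $f$. Among the at most $K+1$ sets $\{f>t\}$,
let $A$ maximise $\delta_A$. By the last remark in the proof of
Proposition~\ref{prop:upper}(a),
\[
\delta_A\le\LTV(\lP,\lQ)\le\HTV(\cC,\cD)\le\delta_A+(1-\delta_A)/\ee .
\]

(b) We first treat $\delta=0$. Take $L\ge\max\{9,4/\varepsilon\}$ and the rational
quantities $u,\rho,\gamma,q_y,r$ of Appendix~\ref{app:seed}. Consider a hypergraph
from Theorem~\ref{thm:gl} with $M=L$. Let
\[
\cX=\big(\{0,\dots,L-1\}\times V\big)\cup\{\top\},
\]
and call $\{y\}\times V$ layer $y$. For $S\subseteq V$, let $U_{y,S}$ be the
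uniform distribution on $\{y\}\times S$. The ensemble $\cC$ consists of
\[
P_x=u\Delta_x+(1-u)\Delta_\top\quad(x\in\cX),\qquad
P_{y,S}=q_yU_{y,S}+(1-q_y)\Delta_\top,
\]
where $0\le y<L$ and $S$ ranges over the hyperedges. The second ensemble is
$\cD=\cC\cup\{R\}$, where
\[
R=\sum_{y<L}r(\{y\})\,U_{y,V}+r(\{L\})\,\Delta_\top .
\]
Both have polynomial size, and $\lQ=\min\{\lP,R\}$.

\emph{The No case.} We show that $\lP(A)\le R(A)$ for every $A\ne\cX$, so that
$\lP=\lQ$. If $\top\notin A$ then $P_\top(A)=0$. Assume now that $\top\in A$, and
call a layer \emph{deficient} if at least a fraction $\gamma$ of it lies outside
$A$. If no layer is deficient, then $R(A)\ge1-\gamma\ge1-u=P_x(A)$ for any
$x\notin A$. Otherwise let $y$ be the highest deficient layer. Some hyperedge $S$
has $\{y\}\times S$ disjoint from $A$, and \eqref{eq:seed} gives
\[
R(A)\ge r(\{y+1,\dots,L\})-\gamma\ge1-q_y=P_{y,S}(A).
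\]

\emph{The Yes case.} Number the colours in increasing order of class size, and let
$A=\{\top\}\cup\{(y,v):\chi(v)\le y\}$. This event occupies at most a fraction
$y/L$ of layer $y$, so $R(A)\le r[g]\le1-u-\rho$. For each hyperedge $S$ we have
$U_{y,S}(A)\ge y(L-1)/L^2\ge y/L-1/L$. Hence
$P_{y,S}(A)\ge\pi_y[g]-1/L\ge1-u-1/L$. Also $P_x(A)\ge1-u$ for every $x$.
Therefore
\[
\LTV(\lP,\lQ)\ge\lP(A)-R(A)\ge\rho-1/L\ge1/\ee-\varepsilon .
\]

For general $\delta$, add two points $z_0,z_1$. Replace each $P\in\cC$ by
$(1-\delta)P+\delta\Delta_{z_1}$ and each $Q\in\cD$ by
$(1-\delta)Q+\delta\Delta_{z_0}$. Since $\lQ\le\lP$, the new envelopes are at
distance exactly $\delta+(1-\delta)\LTV(\lP,\lQ)$, which proves the claim.
\end{proof}

\end{document}
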